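# A polynomial-time sensitivity analysis for non-linear and graph-based tests in matched studies

Claude

*Autonomous unpublished manuscript*

## Abstract

A finding from a matched observational study is convincing only if it survives some hidden bias. Rosenbaum's sensitivity analysis checks this by computing the worst-case critical value over all biases of a given size. For graph-based and other non-linear statistics this is a non-convex problem, and even approximating it can require exponentially many evaluations of the statistic. We show that the computation can be bypassed.

For $n$ matched sets of bounded size, we give a test of the sharp null hypothesis that uses any statistic as a black box, evaluates it polynomially often, and is valid in finite samples. Suppose that one set can change the statistic by at most one, and that the statistic is asymptotically linear uniformly over biased assignments. Then the test rejects with high probability whenever the statistic exceeds the exact worst-case critical value by an explicit margin of size $o(n)$.

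For the within-sample edge count on the $k$-minimum spanning tree of paired data, in any metric space, a closed-form test needs a margin of order $n\sqrt k$. Under the randomized Gap Exponential Time Hypothesis, this order is optimal among valid polynomial-time tests, for every positive level of bias and all large $k$. Under the same hypothesis, asymptotic linearity cannot be dropped from the general result.

## 1. Introduction

Matching removes differences in measured covariates only. A permutation test applied after matching is therefore usually accompanied by a sensitivity analysis, which asks whether unmeasured differences of a given strength could account for the result (Rosenbaum, 1987, 2002).

Existing analyses rely on special structure in the test statistic. For pairs, the worst bias is explicit when the statistic is monotone in each pair's assignment. For sum statistics on larger sets, Gastwirth et al. (2000) find it asymptotically. Maxima and linear combinations of sum statistics are treated by Fogarty and Small (2016), Rosenbaum (2016), Cohen et al. (2020) and Bekerman et al. (2026). Heller et al. (2010) treat the cross-match test, whose graph consists of disjoint edges.

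Many multivariate tests have no such structure. Zhang et al. (2020) proposed a paired test that counts within-sample edges in a similarity graph, and left an analytic sensitivity analysis for it as an open problem. They approximate the worst case by a random search. Appendix A shows that such a search can have type I error tending to one. It also shows that no search of subexponential length approximates the worst case for general statistics.

Our setting is as follows. There are $n$ matched sets, and set $i$ has $n_i$ subjects, with $2\le n_i\le s$. Each set has one treated subject (or one control), whose index is $Z_i$. We condition on the outcomes. Under Fisher's sharp null hypothesis, a statistic is then a fixed function $T$ on $\Omega=\prod_i\{1,\dots,n_i\}$. For $\Gamma>1$, the hypothesis of no effect and bias at most $\Gamma$ is

$$H_\Gamma:\quad Z_1,\dots,Z_n\text{ are independent, with laws in }\mathcal P_i=\{p:\ p(a)\le\Gamma p(b)\text{ for all }a,b\}.$$

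Write $\mathcal P=\prod_i\mathcal P_i$ and fix $\alpha\in(0,1/2]$. Let $c_\Gamma$ be the largest $(1-\alpha)$-quantile of $T$ over $\mathcal P$. The *exact analysis* rejects when $T(Z)>c_\Gamma$.

We say that a test has *shortfall* at most $\Delta$ if, for every $z$ with $T(z)>c_\Gamma+\Delta$, it rejects with probability at least $3/4$ over its own randomness. This compares the two analyses on each data set, so no model for the outcomes is involved.

The idea of the paper is that a valid test need only guard against the bias actually present, and the observed assignment is a noisy picture of that bias. This links sensitivity analysis to optimization with noisy advice (Cohen-Addad et al., 2024; Ghoshal et al., 2024). The closest result is due to Ghoshal et al. (2024). Given a noisy copy of a maximizer, they maximize a quadratic form $x^\top Ax$ over signs to within $O(\sqrt n\|A\|_F)$ by a concave program. Their hardness results, like that of Attias et al. (2025), concern constraints on three or more variables and sufficiently weak advice.

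We make three contributions.

1. **A sensitivity analysis for any statistic.** Our test is valid for every $T$. If $T$ has differences bounded by one, its shortfall is $O\{n\beta^{1/4}\log^{1/2}(1/\beta)+n^{2/3}\log n\}$, where $\beta$ measures pairwise interaction between sets. When $\beta\to0$, it loses no design sensitivity. Neither monotonicity, convexity nor a polynomial form is needed.

2. **An analytic analysis for graph-based tests.** For pairs, one pass through the graph gives a valid critical value for the within-sample edge count. On the $k$-minimum spanning tree ($k$-MST) the shortfall is $O(n\sqrt k)$, with no condition on dimension or hubs.

3. **A matching lower bound.** Under a standard complexity hypothesis, for every $\Gamma>1$ and all large $k$, each valid polynomial-time test has shortfall of order at least $n\sqrt k$ on some Euclidean data sets. For general statistics this gives a lower bound of order $n\sqrt\beta$.

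Sections 2, 3 and 4 present these results in turn. Section 5 treats the two edge counts jointly and describes limitations, and Section 6 concludes.

## 2. A sensitivity analysis for a general test statistic

We identify a product law $q$ on $\Omega$ with the array of its marginals $q_i$, and take convex combinations set by set. Let $F(q)=\mathrm E_qT$ and $\mu_\Gamma=\max_{p\in\mathcal P}F(p)$. Write $e_a$ for the point mass at $a$, $u_i$ for the uniform law on set $i$, and $z^{i\to a}$ for $z$ with $z_i$ replaced by $a$.

**Condition 1.** $|T(z)-T(z^{i\to a})|\le1$ for all $z,i,a$.

Under Condition 1, the Efron–Stein inequality gives $\mathrm{Var}_q(T)\le n/4$. A median lies within one standard deviation of the mean, so

$$c_\Gamma\ge\mu_\Gamma-\sqrt n/2.\tag{1}$$

The second-order terms of the Hoeffding decomposition of $T$ under $q$ are

$$T^q_{ij}(a,b)=\mathrm E_q(T\mid Z_i=a,Z_j=b)-\mathrm E_q(T\mid Z_i=a)-\mathrm E_q(T\mid Z_j=b)+\mathrm E_qT.$$

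For $0<\rho\le1/s$, define

$$\beta_\rho=\frac1n\ \sup_{q:\ \min_{i,a}q_i(a)\ge\rho}\ \sum_{i<j}\mathrm E_q(T^q_{ij})^2,\qquad\beta=\sup_\rho\beta_\rho.$$

The terms are orthogonal, so $\beta\le1/4$ under Condition 1.

**Remark 1.** By the same orthogonality, $\beta_\rho\to0$ if the remainder after Hájek projection has variance $o(n)$, uniformly over the laws in the supremum. This is what we mean by asymptotic linearity. The projection may depend on $q$ in any way, so $F$ can be far from linear or concave.

If the mixed second differences of $T$ in sets $i,j$ are bounded by $h_{ij}$, then $\beta\le n^{-1}\sum_{i<j}h_{ij}^2$. After scaling, this gives $\beta=O(1/n)$ for U-statistics of fixed order with bounded kernels. It gives $\beta=O(1/k)$ for edge counts on graphs of maximum degree $k$.

### 2.1. The procedure and its finite-sample properties

Fix $\delta\in(0,1/2]$ and let $J=\lceil\delta^{-2}\rceil$.

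1. Draw independent Bernoulli$(\delta)$ variables $B_i$, and hold out the sets with $B_i=1$. Put $y_i=u_i$ for these sets and $y_i=e_{Z_i}$ for the others. Start from $p^1=u$.

2. For $t=1,\dots,J$, do the following independently for each subject $(i,a)$.
   - Draw $\tau$ uniformly from $[0,1]$, and draw $\zeta\in\Omega$ from the product law $(1-\tau)p^t+\tau y$.
   - Compute $d=\{T(\zeta^{i\to a})-T(\zeta^{i\to1})\}\,I(\tau\le1-\delta)$, truncated to $[-1,1]$.
   - Draw $V^t_i(a)\in\{-1,1\}$ with mean $d/2$.

   Then let $p_i^{t+1}$ be the Euclidean projection of $p_i^t+\delta V_i^t$ onto $\mathcal P_i$.

3. Put $\bar V=J^{-1}\sum_tV^t$ and $\ell_i=\bar V_i(Z_i)-\max_{p\in\mathcal P_i}\langle\bar V_i,p\rangle$. With $|B|=\sum_iB_i$, reject when
$$W=\sum_iB_i\ell_i>\sqrt{2|B|\log(1/\alpha)}.$$

Step 2 tries to explain the observed value of $T$ by a bias $p^t$. If it keeps failing, the average slope of $F$ between $p^t$ and the data supplies the scores of a sum statistic that no admissible bias explains. Step 3 tests this sum statistic on the held-out sets. The procedure evaluates $T$ at most $2snJ$ times.

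**Theorem 1.** *(a) For every $T$, the procedure has level $\alpha$ under $H_\Gamma$.*

*(b) Assume Condition 1. Let $\rho=\delta/(\Gamma s)$ and*

$$\Lambda(\delta,\alpha)=(s+3)\delta n+11s^{3/2}\Gamma\,n\sqrt{\beta_\rho}\,\frac{\log(1/\delta)}\delta+\Big\{4+\sqrt{2\log(1/\alpha)}\Big\}\sqrt{\frac n\delta}.$$

*For every $z$ with $T(z)>\mu_\Gamma$,*

$$\Pr(\text{no rejection}\mid Z=z)\le\frac{2\Lambda(\delta,\alpha)}{T(z)-\mu_\Gamma}.$$

**Remark 2.** Sample splitting for sensitivity analysis goes back to Heller et al. (2009). Step 2 is online gradient ascent (Zinkevich, 2003). Its use to produce either an explanation or a distinguishing score follows the boosting argument of Trevisan et al. (2009). The random signs limit overfitting, as in adaptive data analysis (Feldman and Steinke, 2018). The main point of the proof is that the overfitting is controlled by the second-order Hoeffding terms alone.

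Theorem 1 is proved in Appendix B.

### 2.2. Asymptotics

The user need not know $\beta$. Let $n\ge4$ and $r=\lceil\log_2n\rceil$. For each $\delta=2^{-j}$ with $1\le j\le\lceil(\log_2n)/3\rceil$, run the procedure $r$ times independently at level $\alpha/r^2$. The *combined test* rejects if any run rejects.

**Theorem 2.** *The combined test evaluates $T$ at most $O(sn^{5/3}\log n)$ times and has level $\alpha$ under $H_\Gamma$. Under Condition 1, it rejects with probability at least $1-1/n$ whenever*

$$T(z)>c_\Gamma+C\big\{n\beta^{1/4}\log^{1/2}(1/\beta)+n^{2/3}\log n\big\},$$

*where $C$ depends only on $\Gamma,s,\alpha$ and the first term is zero if $\beta=0$. If Condition 1 holds and $\beta_\rho\to0$ for every fixed $\rho$, the same conclusion holds with a margin $o(n)$.*

**Proof.** There are at most $r^2$ runs, which gives the level. Summing $2snJ$ over the runs gives the cost.

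Suppose that $T(z)-\mu_\Gamma\ge4\Lambda(\delta,\alpha/r^2)$ for some $\delta$ in the grid. By Theorem 1, all $r$ runs with that $\delta$ fail with probability at most $2^{-r}\le1/n$. By (1), a margin of $4\min_\delta\Lambda(\delta,\alpha/r^2)+\sqrt n/2$ therefore suffices.

For the first claim, take $\delta$ within a factor of two of $\max\{\beta^{1/4}\log^{1/2}(1/\beta),n^{-1/3}\}$. For the second, note that $\Lambda(\delta,\alpha/r^2)/n\to(s+3)\delta$ for each fixed $\delta$, and let $\delta\to0$. ∎

Applying the same bound conditionally on the outcomes gives the following.

**Corollary 1.** *Consider a sequence of alternatives under which Condition 1 holds. Suppose that, in probability, $T(Z)/n\to\theta$, $c_\Gamma/n\to\theta_\Gamma$, and $\beta_\rho\to0$ for every $\rho$. If $\theta>\theta_\Gamma$, the power of the combined test tends to one.*

The exact analysis has power tending to zero when $\theta<\theta_\Gamma$. So if $\theta_\Gamma$ is strictly increasing in $\Gamma$, the combined test has at least the design sensitivity (Rosenbaum, 2004) of the exact analysis.

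## 3. Analytic expressions for tests based on a similarity graph

We now take pairs and use the graph notation of Zhang et al. (2020). Pair $i$ consists of nodes $i$ and $i^*$. The graph $G$ is built on the $2n$ pooled observations without using the labels, and $G_1$ consists of its edges between different pairs. The $k$-MST is the union of $k$ successive edge-disjoint minimum spanning trees. The counts $R_1$ and $R_2$ are the numbers of edges within the treated and the control sample.

Let $\varepsilon_i=1$ if node $i$ is treated and $\varepsilon_i=-1$ otherwise. Then $H_\Gamma$ says that the $\varepsilon_i$ are independent with means $m_i\in[-\lambda,\lambda]$, where $\lambda=(\Gamma-1)/(\Gamma+1)$.

For $i\ne j$, let $A_{ij}$ be the number of edges among $(i,j),(i^*,j^*)$ minus the number among $(i,j^*),(i^*,j)$. Put $A_{ii}=0$. Then

$$2(R_1+R_2)-|G_1|=Q(\varepsilon),\qquad Q(x)=\sum_{i<j}A_{ij}x_ix_j.$$

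Under means $m$, the expectation of $Q(\varepsilon)$ is $Q(m)$. Let $\sigma^2=\sum_{i<j}A_{ij}^2$, which we assume is positive. The paired mean statistic of Zhang et al. (2020) is $D_m=Q(\varepsilon)/\sigma$.

Our test makes one greedy pass, starting from the observed assignment. For $i=1,\dots,n$, set

$$f_i=\sum_{j>i}A_{ij}\varepsilon_j,\qquad h_i=f_i+\sum_{j<i}A_{ij}\hat m_j,\qquad\hat m_i=\lambda\,\mathrm{sign}(h_i).$$

Let $a_i^-=\sum_{j<i}|A_{ij}|$ and $a_i^+=\sum_{j>i}|A_{ij}|$. Put $S=\sum_if_i^2$ and $S_0=\sigma^2+\lambda^2\sum_i(a_i^+)^2$, and define

$$K=\lambda\sum_j\Big(\sum_{i>j}A_{ij}^2\Big)^{1/2}+\lambda\Big\{2\log\frac2\alpha\sum_i(a_i^-)^2\Big\}^{1/2}+\Big\{(S+S_0)\log\frac{4(S+S_0)}{\alpha^2S_0}\Big\}^{1/2}.$$

We reject when

$$Q(\varepsilon)>Q(\hat m)+K.\tag{2}$$

This takes $O(n+|G|)$ operations.

**Theorem 3.** *For every graph, test (2) has level $\alpha$ under $H_\Gamma$. It rejects whenever $Q(\varepsilon)>c_\Gamma+C\sigma\sqrt n$, where $c_\Gamma$ is the exact critical value for $Q$ and $C$ depends only on $\Gamma,\alpha$. For the $k$-MST, its shortfall is therefore at most $2Cn\sqrt k$.*

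**Remark 3.** The proof applies to any symmetric matrix $A$ with zero diagonal, so it also covers paired kernel and energy statistics. The rate $\sigma\sqrt n$ agrees with the optimization bound of Ghoshal et al. (2024). Greedy passes for dense Max-Cut were studied by Mathieu and Schudy (2008). The vector $\hat m$ need not be close to the worst bias. The proof shows only that it is nearly as bad as the true one.

**Proof.** Assume $H_\Gamma$ and let $\xi=\varepsilon-m$. Replace $\varepsilon_i$ by $\hat m_i$ one coordinate at a time. Since $\hat m_ih_i=\lambda|h_i|\ge m_ih_i$,

$$Q(\varepsilon)-Q(\hat m)=\sum_i(\varepsilon_i-\hat m_i)h_i\le\sum_i\xi_ih_i\le X+\lambda Y,$$

where $X=\sum_i\xi_if_i$ and $Y=\sum_j|\sum_{i>j}A_{ij}\xi_i|$.

We have $\mathrm EY\le\sum_j(\sum_{i>j}A_{ij}^2)^{1/2}$, and changing $\varepsilon_i$ moves $Y$ by at most $2a_i^-$. By McDiarmid's inequality, $\lambda Y$ exceeds the first two terms of $K$ with probability at most $\alpha/2$.

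The variable $f_i$ depends only on $\varepsilon_{i+1},\dots,\varepsilon_n$. Hoeffding's lemma, applied to each coordinate in turn, gives $\mathrm E\exp(\theta X-\theta^2S/2)\le1$ for all real $\theta$. Integrating over $\theta\sim N(0,1/S_0)$, as in Robbins (1970), yields

$$\mathrm E\left[\sqrt{\frac{S_0}{S+S_0}}\exp\Big\{\frac{X^2}{2(S+S_0)}\Big\}\right]\le1.$$

By Markov's inequality, $X$ exceeds the last term of $K$ with probability at most $\alpha/2$. This proves the level.

By the Cauchy–Schwarz inequality, $\sum_i(a_i^\pm)^2\le n\sigma^2$ and the first term of $K$ is at most $\sigma\sqrt n$. Also $S\le\sum_i(a_i^+)^2\le S_0/\lambda^2$. Hence $K\le C'\sigma\sqrt n$, with $C'$ depending only on $\Gamma,\alpha$.

Under any product law, the Efron–Stein inequality gives $\mathrm{Var}(Q)\le2n\sigma^2$. Let $Q^*$ be the maximum of $Q$ on $\{-1,1\}^n$. Since $Q$ is affine in each coordinate, its maximum on $[-\lambda,\lambda]^n$ is $\lambda^2Q^*$. As in (1),

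$$Q(\hat m)\le\lambda^2Q^*\le c_\Gamma+\sigma\sqrt{2n}.\tag{3}$$

This proves the second claim. For the $k$-MST, $|A_{ij}|\le2$ gives $\sigma^2\le2|G_1|\le4nk$. ∎

**Corollary 2.** *Let $1<\Gamma<\Gamma'$, and suppose that $D_m/\sqrt n\to\infty$ in probability. If the exact analysis at $\Gamma'$ has power tending to one, so does test (2) at $\Gamma$.*

**Proof.** If $Q(\varepsilon)>c_{\Gamma'}$, then (3) at $\Gamma'$ gives $Q(\hat m)\le\lambda^2Q^*\le(\lambda/\lambda')^2\{Q(\varepsilon)+\sigma\sqrt{2n}\}$. Now use $K\le C'\sigma\sqrt n$ and $\lambda<\lambda'$. ∎

For the $k$-MST, the condition on $D_m$ holds if $k\to\infty$ and $(R_1+R_2)/|G_1|$ stays above a constant larger than $1/2$.

## 4. Limits on the performance of polynomial-time tests

Could a different test, based on any statistic whatever, have a smaller shortfall? The exact analysis has shortfall zero, so a lower bound must rest on a computational assumption.

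**Condition 2.** There are constants $d_0,\gamma,c_0>0$ for which no bounded-error randomized algorithm solves the following problem in time $O(2^{c_0\nu})$. The input is a number $\theta$ and a graph on $\nu$ vertices with degrees at most $d_0$. With $Q_0(x)=-\sum_{\text{edges }uv}x_ux_v$ on $\{-1,1\}^\nu$, the task is to distinguish $\max Q_0\ge\theta$ from $\max Q_0\le\theta-\gamma\nu$.

This is the Max-Cut form of the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017). It follows from that hypothesis by the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Theorem 4.** *Assume Condition 2. For every $\Gamma>1$ there are $c>0$ and $k_0$ such that the following holds for each fixed $k\ge k_0$ and $\alpha\in(0,1/2]$. Consider randomized polynomial-time tests whose input is $n$ pairs of binary vectors, of any dimension, together with the assignment. No such test has, on all data sets with $n$ large, both*

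1. *level $\alpha$ under $H_\Gamma$, and*
2. *shortfall at most $cn\sqrt k$ for the statistic $Q$ on the Euclidean $k$-MST.*

*This remains true if the data sets are restricted to those for which the $k$-MST is unique and $T=Q/(2k)$ satisfies Condition 1 with $\beta\le1/(4k)$.*

Theorem 4 is proved in Appendix C. It shows that the order in Theorem 3 is optimal. Taking $k=\lceil1/(4\bar\beta)\rceil$ gives a converse to Theorem 2.

**Corollary 3.** *Assume Condition 2 and fix $\Gamma>1$. There is $c'>0$ such that, for every sufficiently small fixed $\bar\beta>0$, no valid polynomial-time test has shortfall at most $c'n\sqrt{\bar\beta}$ for all statistics satisfying Condition 1 with $\beta\le\bar\beta$.*

## 5. Discussion

### 5.1. Joint analysis of the two edge counts

The statistic $D$ of Zhang et al. (2020) uses $R_1-R_2$ as well as $R_1+R_2$. We have $2(R_1-R_2)=b^\top\varepsilon$, where $b_i$ is the degree of $i$ minus the degree of $i^*$ in $G_1$. One linear program treats both counts.

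**Proposition 1.** *Reject if no $x\in[-\lambda,\lambda]^n$ satisfies*

$$\|A(\varepsilon-x)\|_1\le\sigma\sqrt{2n}\,\big\{1+\sqrt{2\log(2/\alpha)}\big\},\qquad|b^\top(\varepsilon-x)|\le\|b\|_2\sqrt{2\log(4/\alpha)}.$$

*This test has level $\alpha$ under $H_\Gamma$. For the $k$-MST, any feasible $x$ is a bias under which the expectation of $(R_1,R_2)$ is within $Cn\sqrt k$ of its observed value, where $C$ depends only on $\alpha$.*

**Proof.** The variable $\|A(\varepsilon-m)\|_1$ has mean at most $\sigma\sqrt{2n}$. Changing $\varepsilon_i$ moves it by at most $2\sum_j|A_{ij}|$, and $\sum_i(\sum_j|A_{ij}|)^2\le2n\sigma^2$. By McDiarmid's and Hoeffding's inequalities, $x=m$ violates each constraint with probability at most $\alpha/2$.

For feasible $x$, we have $|Q(\varepsilon)-Q(x)|=\frac12|(\varepsilon+x)^\top A(\varepsilon-x)|\le\|A(\varepsilon-x)\|_1$. Finally, $\sigma^2\le4nk$ and $\|b\|_2^2\le8n^2k$. ∎

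### 5.2. Limitations

For general statistics, the upper bound has exponent $1/4$ in $\beta$ and the lower bound has exponent $1/2$. We have not closed this gap. The bounds match only for quadratic statistics.

The lower bound is conditional and concerns worst-case data of growing dimension. Particular outcome distributions may permit a smaller shortfall.

The constants are not optimized, and we report no simulations. For small $k$, the correction $K$ can be a large fraction of $|G_1|$. The theory thus gives a reason to prefer denser graphs when a sensitivity analysis is planned.

## 6. Conclusion

A valid sensitivity analysis does not require finding the worst hidden bias. For asymptotically linear statistics with bounded differences, a search guided by the observed assignment matches the exact analysis to first order in polynomial time. For the paired edge count, the search reduces to one pass through the graph. Under Condition 2, its shortfall has the smallest order that any valid polynomial-time test can guarantee.

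## Appendix A. Two examples on searching for the worst case

**Random search can be invalid.** Zhang et al. (2020, Section 5.2) draw $M$ extreme biases at random. For each one they compute a permutation $p$-value for the Mahalanobis distance of $(R_1,R_2)$ from its mean, and they report the largest. We take the draws to be uniform, and the moments and $p$-values to be computed exactly.

Let pair $i$ consist of the real numbers $i$ and $n+i$. The 1-MST is a path, and $Q(\varepsilon)=2\sum_{i<n}\varepsilon_i\varepsilon_{i+1}-\varepsilon_1\varepsilon_n$. Let every $m_i=\lambda$. Then $H_\Gamma$ holds and $Q(\varepsilon)/n\to2\lambda^2$ in probability.

A drawn bias has means $\lambda x$, with $x$ uniform on $\{-1,1\}^n$. Under it, $Q$ has mean $\lambda^2Q(x)$ and variance $O(n)$. If $\log M=o(n)$, Hoeffding's inequality shows that these means are $o_P(n)$ uniformly over the draws. All $M$ squared Mahalanobis distances are then at least a constant times $n$, with probability tending to one. Each has mean 2 under its reference law. By Markov's inequality the largest $p$-value tends to zero, so the type I error tends to one.

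**The worst case can be invisible.** For $x\in\{-1,1\}^n$, let

$$T_x(\varepsilon)=\frac n4\Big(\frac{x^\top\varepsilon}n-\frac\lambda2\Big)_+^2.$$

Condition 1 holds and $\beta\le2/n$. Jensen's inequality gives $\mu_\Gamma\ge n\lambda^2/16$. If $x$ is uniform, $T_x$ is non-zero at any given point with probability at most $e^{-n\lambda^2/8}$. An algorithm that only evaluates the statistic, $e^{o(n)}$ times, therefore cannot tell $T_x$ from the zero function. It cannot approximate $c_\Gamma$ to within $o(n)$. Theorem 2 nevertheless applies to $T_x$.

## Appendix B. Proof of Theorem 1

For (a), condition on $B$, on the assignments that are not held out, and on the random draws in Step 2. Then $\bar V$ is fixed. The held-out $\ell_i$ are independent, have non-positive means, and each lies in an interval of length 2. Hoeffding's inequality gives the level.

For (b), fix $Z=z$. Put $\Delta=T(z)-\mu_\Gamma$ and $e=(e_{z_1},\dots,e_{z_n})$. Define

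$$g_{ia}(q)=\mathrm E_{\zeta\sim q}\{T(\zeta^{i\to a})-T(\zeta^{i\to1})\},\qquad\bar g(p,y)=\int_0^{1-\delta}g\{(1-\tau)p+\tau y\}\,d\tau.$$

By Condition 1 no truncation occurs. Given $B$ and the earlier rounds, the entries of $V^t$ are independent signs with means $\bar g(p^t,y)/2\in[-1/2,1/2]$.

**Step 1: the learned scores have a large margin on the whole sample.** The function $F$ is affine in each $q_i$, and each $y_i-p_i^t$ sums to zero. Therefore

$$\langle\bar g(p^t,y),y-p^t\rangle=F\{(1-\delta)y+\delta p^t\}-F(p^t)\ge\Delta-|B|-\delta n.$$

The inequality holds because a draw from $(1-\delta)y+\delta p^t$ differs from $z$ in at most $|B|+\delta n$ sets on average. For each $i$, the entries $\bar g_{ia}$ lie in an interval of length one. Replacing $y$ by $e$ in the second argument of the inner product thus gives

$$\langle\bar g(p^t,y),e-p^t\rangle\ge\Delta-2|B|-\delta n.\tag{4}$$

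For any $p\in\mathcal P_i$, projection does not increase the distance to $p$, so

$$\|p_i^{t+1}-p\|^2\le\|p_i^t-p\|^2-2\delta\langle V_i^t,p-p_i^t\rangle+\delta^2s.$$

Summing over $t$ and using $\|u_i-p\|\le1$, we obtain

$$\frac1J\sum_t\langle V_i^t,p-p_i^t\rangle\le\frac1{2\delta J}+\frac{\delta s}2\le s\delta.\tag{5}$$

Let $U=J^{-1}\sum_t\langle V^t-\bar g(p^t,y)/2,\,e-p^t\rangle$. This is an average of martingale differences, and $\|e-p^t\|^2\le2n$. Hence $\mathrm EU^2\le2n/J\le2n\delta^2$. Combining (4) and (5),

$$\sum_i\ell_i\ge\frac\Delta2-Y,\qquad Y=|B|+\Big(s+\frac12\Big)\delta n+|U|,\qquad\mathrm EY\le(s+3)\delta n.\tag{6}$$

**Step 2: the slopes depend little on which sets are held out.** Let $y^{j,1}$ and $y^{j,0}$ be $y$ with its $j$th factor replaced by $u_j$ and by $e_{z_j}$. Put

$$\kappa_{tj}=\|\bar g(p^t,y^{j,1})-\bar g(p^t,y^{j,0})\|^2.$$

We claim that, on every run,

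$$\sum_j\kappa_{tj}\le32s^3\Gamma^2n\beta_\rho\log^2(1/\delta).\tag{7}$$

Fix $\tau\le1-\delta$ and let $q=(1-\tau)p^t+\tau y$. Every entry of $q$ is at least $(1-\tau)/(\Gamma s)\ge\rho$.

The value $g_{ja}$ does not depend on the $j$th factor. For $i\ne j$, if that factor is replaced by a law $w$, then $g_{ia}$ equals

$$\sum_bw(b)\{T^q_{ij}(a,b)-T^q_{ij}(1,b)\}$$

plus a term free of $w$. The values for two choices of $w$ therefore differ by at most

$$4\max_{a,b}|T^q_{ij}(a,b)|\le\frac{4\Gamma s}{1-\tau}\{\mathrm E_q(T^q_{ij})^2\}^{1/2}.$$

The law $q$ is the same for every $j$. So the array of these differences, indexed by $(j,i,a)$, has squared norm at most $32s^3\Gamma^2n\beta_\rho/(1-\tau)^2$. Integrating its norm over $\tau\in[0,1-\delta]$ proves (7).

**Step 3: the held-out sets are representative.** Let $X=\sum_j(B_j-\delta)\ell_j$. Each $\ell_j$ is a function of $\mathbf V=(V^1,\dots,V^J)$, and $|\ell_j|\le2$.

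Given $B_{-j}=(B_i)_{i\ne j}$, let $P_1$ and $P_0$ be the laws of $\mathbf V$ when $B_j=1$ and when $B_j=0$. Let $\eta_j$ be their total variation distance.

Put $a=2\sqrt{\delta n}$, and let $\phi(x)$ be $x/a$ truncated to $[-1,1]$. Then $|x|\le a+x\phi(x)$. Writing $X'=X-(B_j-\delta)\ell_j$,

$$\begin{aligned}\mathrm E\{(B_j-\delta)\ell_j\phi(X)\mid B_{-j}\}&=\delta(1-\delta)\Big[\mathrm E_{P_1}\ell_j\phi\{X'+(1-\delta)\ell_j\}-\mathrm E_{P_0}\ell_j\phi(X'-\delta\ell_j)\Big]\\&\le\delta(1-\delta)(4\eta_j+4/a).\end{aligned}$$

Summing over $j$ gives

$$\mathrm E|X|\le4\sqrt{\delta n}+4\delta(1-\delta)\sum_j\mathrm E\eta_j.\tag{8}$$

The Kullback–Leibler divergence between two signs with means $x,x'\in[-1/2,1/2]$ is at most $4(x-x')^2/3$. Also, $p^t$ is a function of $V^1,\dots,V^{t-1}$. Pinsker's inequality and the chain rule therefore give $\eta_j^2\le\frac16\mathrm E_{P_0}\sum_t\kappa_{tj}$.

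Since $B_j=0$ with probability $1-\delta$, it follows that $(1-\delta)\mathrm E\eta_j^2\le\frac16\mathrm E\sum_t\kappa_{tj}$. Now apply the Cauchy–Schwarz inequality in (8), and use (7) and $J\le5/(4\delta^2)$. This gives

$$\frac{\mathrm E|X|}\delta\le4\sqrt{\frac n\delta}+11s^{3/2}\Gamma\,n\sqrt{\beta_\rho}\,\frac{\log(1/\delta)}\delta.\tag{9}$$

**Step 4: conclusion.** We have $W=\delta\sum_i\ell_i+X$. If the procedure does not reject, then by (6),

$$\frac\Delta2\le Y+\frac{|X|}\delta+\frac{\sqrt{2|B|\log(1/\alpha)}}\delta.$$

By (6), (9) and $\mathrm E|B|=\delta n$, the right side has mean at most $\Lambda(\delta,\alpha)$. Markov's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 4

We turn an instance of the problem in Condition 2 into a data set. Call the case $\max Q_0\ge\theta$ *high* and the other case *low*. In the high case, a good assignment will lie close to a known *base point*. Data generated under the corresponding bias can then be imitated at a small exponential cost, however large $\Gamma$ is.

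Fix an integer $b\ge2$ with $\Gamma^{2/b}<2^{c_0/2}$. Adding isolated vertices, assume that $b$ divides $\nu$. Constants may depend on $\Gamma$ and on the constants in Condition 2, but not on $k$ or $\nu$. For fixed $k$, we let $\nu\to\infty$.

### C.1. Two auxiliary constructions

For $L\ge2t$, $w\in\{-1,1\}^L$ and $w'\in\{-1,1\}^{L-2t}$, define

$$P_{L,t}(w,w')=-\sum_{a<a'}w_aw_{a'}-\Big(\sum_aw_a\Big)\Big(\sum_cw'_c\Big).$$

Suppose that the less frequent sign occurs $t'$ times in $w$, so that $|\sum_aw_a|=L-2t'$. Completing the square gives

$$\max_{w'}P_{L,t}(w,w')=\tfrac12\{(L-2t)^2+L\}-2(t'-t)^2.\tag{10}$$

If the less frequent sign is $+1$, the maximum is attained at $w'\equiv1$. The base point for these variables is $w\equiv-1$, $w'\equiv1$.

The second construction is a Dvoretzky-type estimate. Let $\mathrm{top}_t(v)$ be the sum of the $t$ largest entries of $v$.

**Lemma 1.** *For $\eta,\omega\in(0,1)$ there are $\kappa\ge1$ and $C$ with the following property. For all large $h$ and $t=\lceil\eta h\rceil$, there is an $L\times h$ sign matrix $H$ with $2t\le L\le Ch$, whose rows come in opposite pairs, such that for all $y\in\{-1,0,1\}^h$,*

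$$\mathrm{top}_t(Hy)\le(1+\omega)\kappa t\|y\|,\qquad\text{and}\qquad\mathrm{top}_t(Hy)\ge\kappa t\|y\|\ \text{ if }\|y\|^2\ge h/2.$$

**Proof.** Let $\pi$ be the probability that a standard normal variable exceeds $\kappa$, and let $E=\lceil48/(\eta\pi)\rceil$. Take $Et$ independent uniform sign rows together with their negatives.

Suppose that $\|y\|^2\ge h/2$ and $h$ is large. By the central limit theorem, each independent row has inner product at least $\kappa\|y\|$ with $y$ with probability at least $\pi/2$. The number of such rows has mean at least $24h$. By Chernoff's bound it is below $t$ with probability at most $e^{-3h}$. A union bound over at most $3^h$ vectors gives the lower estimate with probability tending to one.

Next fix $y\ne0$ and any $t$ rows. Opposite rows cancel, so Hoeffding's inequality shows that their total inner product with $y$ exceeds $(1+\omega)\kappa t\|y\|$ with probability at most $\exp\{-(1+\omega)^2\kappa^2t/2\}$. There are at most $3^{t/\eta}(2eE)^t$ choices of $y$ and of the rows. As $\kappa\to\infty$, $\log E=\{1+o(1)\}\kappa^2/2$. So for a large fixed $\kappa$, this union bound also tends to zero. ∎

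### C.2. Moving the optimum close to the base point

Split the vertices into blocks of size $b$. Give each block the variables of a copy of $P_{L,1}$ with $L=2^b$, indexing $w$ by $a\in\{-1,1\}^b$. For a vertex $u$ of the block, put $\xi_u=\frac12\sum_aa_uw_a$. Define

$$Q_1=4Q_0(\xi)+bd_0L^2\sum_{\text{blocks}}P_{L,1}.$$

Call a block good if exactly one coordinate of $w$ differs from the rest. If that coordinate is $a$, then $\xi$ equals $w_aa$ on the block, which is a vector of signs.

On any block, $|\xi_u|\le L/2$. Replacing $\xi$ by signs on the bad blocks changes $4Q_0$ by at most $2bd_0L^2$ per bad block. By (10), each bad block loses at least this much in the second term of $Q_1$.

Hence $\max Q_1$ equals $4\max Q_0$ plus a known constant. The maximum is attained at a point that differs from the base point in one coordinate per block.

Up to a constant, $Q_1$ is a sum of $N$ terms $\sigma_ex_{u_e}x_{v_e}$, with $\sigma_e=\pm1$ and $u_e\ne v_e$, where repetitions are allowed. Each variable occurs in a bounded number of terms. Call a term *satisfied* if it equals one. There is a known $\theta_1$, which we may assume is at most $N$, with these properties:

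- In the high case, some point within Hamming distance $\nu/b$ of the base point satisfies at least $\theta_1$ terms.
- In the low case, every point satisfies at most $\theta_1-\gamma\nu$ terms.

### C.3. Amplifying the gap to order $n\sqrt k$

Let $r$ be a large integer. A *dummy term* is a product of two new variables, both equal to $+1$ at the base point.

By greedy edge colouring, the terms split into a bounded number of classes, each consisting of terms on disjoint variables. Add $O(r)$ dummy terms so that every class divides into groups of size $r$, and increase $N$ and $\theta_1$ accordingly. For large $\nu$ we have $N\le C_1\nu$, with $C_1$ independent of $r$.

Choose an integer $M\ge\max(1,C_1/\gamma)$. Then choose $\omega,\eta\in(0,1)$ with

$$\omega(2M+1)C_1\le\gamma/4,\qquad2\eta(M+1)C_1\le1/b.$$

Pad every group with $Mr$ further dummy terms, so that it has $h=(M+1)r$ terms. Take $H,L,t,\kappa$ from Lemma 1.

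For a group, let $y_e=(x_{u_e}+\sigma_ex_{v_e})/2$. Then $\|y\|^2$ is its number of satisfied terms. Give each group new variables $(w,w')$ and define

$$Q_2=\sum_{\text{groups}}\{P_{L,t}(w,w')+2w^\top Hy\}.$$

This is a quadratic form with coefficients in $\{-1,0,1\}$. It has $n$ variables, where $\nu\le n\le C\nu$. Each variable occurs in at most $C_2r$ of its terms.

The entries of $Hy$ come in opposite pairs. So the maximum of $2w^\top Hy$ over those $w$ whose less frequent sign occurs $t'$ times is $4\,\mathrm{top}_{t'}(Hy)$. For $t'\le L/2$,

$$\mathrm{top}_{t'}(Hy)\le\{1+(t'-t)_+/t\}\,\mathrm{top}_t(Hy)\le\mathrm{top}_t(Hy)+2\kappa\sqrt h\,(t'-t)_+.$$

By (10), the maximum over $(w,w')$ of a group's contribution, apart from a known constant, lies between $4\,\mathrm{top}_t(Hy)$ and $4\,\mathrm{top}_t(Hy)+8\kappa^2h$. The lower value is attained by changing $t$ coordinates of the base point.

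For $0\le j\le r$,

$$\frac{2Mr+j-r/(4M)}{2\sqrt{Mr}}\le\sqrt{Mr+j}\le\frac{2Mr+j}{2\sqrt{Mr}}.$$

Apply this with $j$ equal to the number of satisfied terms in a group, excluding the padding. Put $\chi=2\kappa t/\sqrt{Mr}\ge2\eta\sqrt r$, and sum over the $N/r$ groups. Up to a common known constant, Lemma 1 gives the following.

- In the high case, satisfying all the padding gives a point $x^*$ with
$$Q_2(x^*)\ge\chi\{2MN+\theta_1-N/(4M)\}.$$
- In the low case,
$$\max Q_2\le(1+\omega)\chi(2MN+\theta_1-\gamma\nu)+8\kappa^2(M+1)N.$$

The two bounds differ by at least $\chi\gamma\nu/2-8\kappa^2(M+1)N$. For large $r$ this is at least $\eta\gamma\nu\sqrt r/2$. Since $t\le2\eta h$, the Hamming distance from $x^*$ to the base point is at most $\nu/b+tN/r\le2\nu/b$.

Now set $r=\lfloor k/(2C_2)\rfloor$. For $k\ge k_0$, the signed graph of $Q_2$ has degrees at most $k/2$, and the gap is at least a constant times $n\sqrt k$.

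### C.4. Realizing $2Q_2$ on a $k$-MST

Create a pair $(i,i^*)$ for each variable of $Q_2$. Greedily split the signed graph into matchings $\mathcal M_1,\dots,\mathcal M_k$.

We first build edge-disjoint Hamiltonian paths on $\{1,\dots,n\}$ such that path $l$ contains $\mathcal M_l$ and no other signed edge. At stage $l$, forbid the other signed edges and the edges of earlier paths. The forbidden graph has degrees at most $3k$.

Start from any oriented Hamiltonian cycle containing $\mathcal M_l$. Suppose that it has a forbidden edge $(i,i^+)$. At least $n/2$ of its edges lie outside $\mathcal M_l$. For large $n$, one of them, $(j,j^+)$, is disjoint from $(i,i^+)$ and has neither $(i,j)$ nor $(i^+,j^+)$ forbidden. Replacing the two old edges by these two gives a Hamiltonian cycle with fewer forbidden edges. Repeat until none remains, and then delete an edge outside $\mathcal M_l$.

Next, lift path $l$ to a spanning tree on the $2n$ nodes. Root the path at $l$ and include the edge $(l,l^*)$. For each vertex $j$ with parent $i$, include two edges:

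- $(i,j)$ and $(i^*,j^*)$, if $ij$ is a positive edge of $\mathcal M_l$;
- $(i,j^*)$ and $(i^*,j)$, if $ij$ is a negative edge of $\mathcal M_l$;
- $(i,j)$ and $(i,j^*)$ otherwise.

These choices give $A_{ij}=2$, $-2$ and $0$, respectively. The $k$ trees are edge-disjoint, and their union has $Q=2Q_2$.

Finally, for each edge of tree $l$, create $k+1-l$ binary coordinates that equal one at its two endpoints and zero elsewhere. Add coordinates that equal one at a single node, until all nodes have the same number of ones.

The edges of tree 1 are then strictly shortest, followed by those of tree 2, and so on. All other distances are longer. So these trees form the unique Euclidean $k$-MST.

Each row of $A$ has at most $k/2$ non-zero entries, all equal to $\pm2$. Hence $T=Q/(2k)$ satisfies Condition 1, and $\beta\le n^{-1}(nk/4)k^{-2}=1/(4k)$.

### C.5. Using the test to decide the instance

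We have built a data set in polynomial time, together with a number $\Theta$ and a constant $c_1>0$. In the high case $Q(x^*)\ge\Theta$. In the low case $\max Q\le\Theta-c_1n\sqrt k$. Under every product law, $Q$ has standard deviation at most $k\sqrt n=o(n)$.

Put $c=\lambda^2c_1/2$ and $\Theta'=\lambda^2(\Theta-c_1n\sqrt k/4)$. Suppose that a test has both properties in the theorem. Let $\varphi(\varepsilon)$ be its rejection probability on this data set with assignment $\varepsilon$.

In the low case, Chebyshev's inequality gives $c_\Gamma\le\lambda^2(\Theta-c_1n\sqrt k)+o(n)$. Hence $c_\Gamma+cn\sqrt k<\Theta'$ for large $n$. Every $\varepsilon$ with $Q(\varepsilon)\ge\Theta'$ then has $\varphi(\varepsilon)\ge3/4$.

In the high case, the product law with means $\lambda x^*$ belongs to $H_\Gamma$. Under it, $Q\ge\Theta'$ with probability tending to one. Since $\mathrm E\varphi\le1/2$, we also have $\varphi<0.6$ with probability at least $1/6$. So for large $n$, the event

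$$\mathcal E=\{Q\ge\Theta',\ \varphi<0.6\}$$

has probability at least $1/7$.

Let $x^0$ be the base point. It differs from $x^*$ in at most $2\nu/b$ coordinates, and each changes the likelihood by a factor of at most $\Gamma$. Under the known law with means $\lambda x^0$, the event $\mathcal E$ therefore has probability at least $\Gamma^{-2\nu/b}/7$.

Draw $\lceil21\Gamma^{2\nu/b}\rceil$ assignments from this known law. (If $\lambda$ is irrational, a close rational value costs an arbitrarily small exponential factor.) Run the test $O(\nu)$ times on each, so that with probability at least $0.99$ every value of $\varphi$ is estimated to within $0.05$. Answer "high" if some draw has $Q\ge\Theta'$ and an estimate below $0.675$.

In both cases the answer is correct with probability at least $0.99-e^{-3}>2/3$. The running time is $\Gamma^{2\nu/b}$ times a polynomial in $\nu$, which is $O(2^{c_0\nu})$. This contradicts Condition 2. ∎

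## References

Attias, I., Gao, X., Reyzin, L., 2025. Learning-augmented algorithms for Boolean satisfiability. arXiv:2505.06146.

Bekerman, W., Mehta, A., Hasson, R.E., Robinson, L.E., Small, D.S., Fogarty, C.B., 2026. Powerful multivariate sensitivity analysis via sample splitting in an observational study of the effects of poverty on cardiovascular disease risk factors. arXiv:2606.04416.

Cohen, P.L., Olson, M.A., Fogarty, C.B., 2020. Multivariate one-sided testing in matched observational studies as an adversarial game. Biometrika 107, 809–825.

Cohen-Addad, V., d'Orsi, T., Gupta, A., Lee, E., Panigrahi, D., 2024. Max-Cut with ε-accurate predictions. arXiv:2402.18263.

Dinur, I., 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

Feldman, V., Steinke, T., 2018. Calibrating noise to variance in adaptive data analysis. Proc. COLT.

Fogarty, C.B., Small, D.S., 2016. Sensitivity analysis for multiple comparisons in matched observational studies through quadratically constrained linear programming. J. Amer. Statist. Assoc. 111, 1820–1830.

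Gastwirth, J.L., Krieger, A.M., Rosenbaum, P.R., 2000. Asymptotic separability in sensitivity analysis. J. R. Stat. Soc. B 62, 545–555.

Ghoshal, S., Makarychev, K., Makarychev, Y., 2024. Constraint satisfaction problems with advice. arXiv:2403.02212.

Heller, R., Jensen, S.T., Rosenbaum, P.R., Small, D.S., 2010. Sensitivity analysis for the cross-match test, with applications in genomics. J. Amer. Statist. Assoc. 105, 1005–1013.

Heller, R., Rosenbaum, P.R., Small, D.S., 2009. Split samples and design sensitivity in observational studies. J. Amer. Statist. Assoc. 104, 1090–1101.

Manurangsi, P., Raghavendra, P., 2017. A birthday repetition theorem and complexity of approximating dense CSPs. Proc. ICALP.

Mathieu, C., Schudy, W., 2008. Yet another algorithm for dense max cut: go greedy. Proc. SODA.

Papadimitriou, C.H., Yannakakis, M., 1991. Optimization, approximation, and complexity classes. J. Comput. System Sci. 43, 425–440.

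Robbins, H., 1970. Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist. 41, 1397–1409.

Rosenbaum, P.R., 1987. Sensitivity analysis for certain permutation inferences in matched observational studies. Biometrika 74, 13–26.

Rosenbaum, P.R., 2002. Observational Studies, 2nd ed. Springer.

Rosenbaum, P.R., 2004. Design sensitivity in observational studies. Biometrika 91, 153–164.

Rosenbaum, P.R., 2016. Using Scheffé projections for multiple outcomes in an observational study of smoking and periodontal disease. Ann. Appl. Stat. 10, 1447–1471.

Trevisan, L., Tulsiani, M., Vadhan, S., 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. Proc. CCC.

Zhang, J., Chen, H., Zhou, X.-H., 2020. A new non-parametric test for multivariate paired data from pair matching or paired designs. arXiv:2007.01497, revised version.

Zinkevich, M., 2003. Online convex programming and generalized infinitesimal gradient ascent. Proc. ICML.
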